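# An elementary convergence proof for a regularized descent method for nonsmooth monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Panicucci, Pappalardo and Passacantando for their regularized gap-function descent method. The theorem concerns solvable variational inequalities with a monotone, locally Lipschitz operator on a closed convex subset of $\mathbb R^n$, regularized by a strongly monotone, locally Lipschitz map. The algorithm, hypotheses and conclusion are unchanged. The proof rests on two algebraic inequalities for the gap function. It uses no generalized derivatives, no existence theorem for variational inequalities, and no solutions of the regularized problems.

**Key-words:** Variational inequality, nonsmooth mapping, gap function, descent method, Tikhonov–Browder regularization.

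## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a map $F:X\to\mathbb R^n$, the variational inequality (VI) problem asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{P}$$

We write $S$ for its solution set and refer to [4] for background.

Fukushima [5] showed how to solve a smooth, strongly monotone VI by descent on a regularized gap function. Konnov [6] extended this approach to locally Lipschitz, strongly monotone operators. Panicucci, Pappalardo and Passacantando [10] coupled Konnov's method with Tikhonov–Browder regularization [2, 12], and proved convergence for monotone, locally Lipschitz operators on possibly unbounded sets, provided that $S\neq\emptyset$. Related combinations of regularization and descent appear in [3, 8, 11].

The proof in [10] has three ingredients:

- Konnov's convergence theorem, which rests on computing the Clarke generalized gradient of the gap function from the generalized Jacobian of the operator (see the account in [7, Section 5]);
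- an error bound for the distance to the exact solution of each regularized problem;
- the convergence of these exact solutions as the regularization vanishes [4, Theorem 12.2.5].

The other analyses of gap-function descent that we know also differentiate the gap function. For instance, Ng and Tan [9] use Clarke–Rockafellar derivatives, and the recent line search analysis of Alshahrani [1] assumes that the operator has a Lipschitz derivative.

Here we prove the theorem of [10] without these three ingredients. In Section 2, the nonsmooth calculus is replaced by expanding a square (Proposition 1). A second inequality (Proposition 2) compares the iterates directly with points of $X$ and $S$, so the regularized solutions are never needed. Section 3 summarizes the argument.

Several ideas are borrowed. Proposition 1 is a finite-step counterpart of Fukushima's derivative estimate [5], although we have not found it in this form in the literature. The test point in Proposition 2 comes from the proof of [10, Proposition 1], where it is aimed at the regularized solution. Deducing termination from a lower bound on the Armijo step is standard (see [1] for the smooth case), and the final cluster-point argument follows the classical pattern of Browder [2].

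Throughout, $G$ is a symmetric positive definite matrix with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. We set $\|x\|_G^2=\langle x,Gx\rangle$, so that $\lambda\|x\|^2\le\|x\|_G^2\le\Lambda\|x\|^2$, and denote by $\Pi_{X,G}$ the projection onto $X$ in this norm. The assumptions are those of [10].

**(A1)** $X\subseteq\mathbb R^n$ is nonempty, closed and convex.

**(A2)** $F$ is locally Lipschitz and monotone on an open convex set $Y\supseteq X$. Monotone means that $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in Y$.

**(A3)** The regularizing map $M$ is locally Lipschitz on $Y$ and strongly monotone with constant $\tau>0$, that is, $\langle M(x)-M(y),x-y\rangle\ge\tau\|x-y\|^2$ for all $x,y\in Y$.

Besides elementary compactness, we use only three textbook facts: the first-order condition for minimizing a convex quadratic over a convex set, the continuity of $\Pi_{X,G}$, and the Lipschitz continuity of a locally Lipschitz map on a compact set.

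## 2 The combined method and its convergence

For $\varepsilon>0$ put $F_\varepsilon=F+\varepsilon M$. This map is locally Lipschitz and strongly monotone with constant $\varepsilon\tau$. Its gap function is

$$\varphi_\varepsilon(x)=\max_{y\in X}\Big[\langle F_\varepsilon(x),x-y\rangle-\frac\varepsilon2\|x-y\|_G^2\Big],\qquad x\in X.\tag{1}$$

The unique maximizer is $y_\varepsilon(x)=\Pi_{X,G}\big(x-(\varepsilon G)^{-1}F_\varepsilon(x)\big)$, which is continuous in $x$. Writing $d=y_\varepsilon(x)-x$, we have

$$0\le\varphi_\varepsilon(x)=-\langle F_\varepsilon(x),d\rangle-\frac\varepsilon2\|d\|_G^2\le\|F_\varepsilon(x)\|\,\|d\|,\tag{2}$$

where the first inequality follows by taking $y=x$ in (1). The first-order condition for the maximizer is

$$\langle F_\varepsilon(x)+\varepsilon Gd,\;w-y_\varepsilon(x)\rangle\ge0\qquad\forall w\in X.\tag{3}$$

The first proposition estimates the change of $\varphi_\varepsilon$ along $d$.

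**Proposition 1.** *Assume (A1)–(A3). Let $\varepsilon>0$, $x\in X$, $d=y_\varepsilon(x)-x$ and $t\in(0,1]$. Then*

$$\varphi_\varepsilon(x+td)-\varphi_\varepsilon(x)\le-\varepsilon\tau t\|d\|^2+\frac{\|F_\varepsilon(x+td)-F_\varepsilon(x)\|^2}{2\varepsilon\lambda}.\tag{4}$$

*Proof.* Put $x'=x+td\in X$ and $\Delta=F_\varepsilon(x')-F_\varepsilon(x)$, and write the direction at $x'$ as $y_\varepsilon(x')-x'=d+e$. Then

$$e=\big(y_\varepsilon(x')-y_\varepsilon(x)\big)+t\big(x-y_\varepsilon(x)\big).$$

Hence (3), applied with $w=y_\varepsilon(x')$ and with $w=x$, gives $\langle F_\varepsilon(x)+\varepsilon Gd,e\rangle\ge0$. Using the equality in (2) at $x'$ and at $x$ and expanding, we obtain

$$\varphi_\varepsilon(x')-\varphi_\varepsilon(x)=-\langle F_\varepsilon(x)+\varepsilon Gd,e\rangle-\langle\Delta,d\rangle-\Big[\langle\Delta,e\rangle+\frac\varepsilon2\|e\|_G^2\Big].$$

The first term on the right is nonpositive. The second is at most $-\varepsilon\tau t\|d\|^2$ by strong monotonicity. The third is at most $\|\Delta\|\|e\|-\frac{\varepsilon\lambda}2\|e\|^2\le\|\Delta\|^2/(2\varepsilon\lambda)$. ∎

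The second proposition describes the points at which the gap is small.

**Proposition 2.** *Assume (A1)–(A3). For all $\varepsilon>0$, $x,p\in X$ and $s\in(0,1]$,*

$$\langle F(x),x-p\rangle+\varepsilon\langle M(x),x-p\rangle\le\frac{\varphi_\varepsilon(x)}s+\frac{\varepsilon s\Lambda}2\|x-p\|^2.\tag{5}$$

*If $p\in S$, then also*

$$\langle M(x),x-p\rangle\le\frac{\varphi_\varepsilon(x)}{\varepsilon s}+\frac{s\Lambda}2\|x-p\|^2.\tag{6}$$

*If $S\ne\emptyset$, then for every $c\ge0$ the set*

$$B_c=\{x\in X:\ \varphi_\varepsilon(x)\le c\,\varepsilon\ \text{ for some }\varepsilon>0\}$$

*is bounded.*

*Proof.* To get (5), take $y=x+s(p-x)$ in (1) and divide by $s$. If $p\in S$, then $\langle F(x),x-p\rangle\ge\langle F(p),x-p\rangle\ge0$, and (6) follows.

Now fix $p\in S$ and $s=\min\{1,\tau/\Lambda\}$. For $x\in B_c$, (A3) and (6) give

$$\tau\|x-p\|^2-\|M(p)\|\,\|x-p\|\le\langle M(x),x-p\rangle\le\frac cs+\frac\tau2\|x-p\|^2,$$

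which bounds $\|x-p\|$. ∎

We now recall the method of [10].

**Algorithm**

**0.** Choose $x^0\in X$, $\gamma\in(0,1)$, positive sequences $\{\varepsilon_k\}$ and $\{\delta_k\}$ decreasing to $0$, and numbers $\beta_k\in(0,1)$. Set $k=1$.

**1.** Perform the inner loop:

- **1a.** Set $i=0$ and $z^0=x^{k-1}$.
- **1b.** If $\varphi_{\varepsilon_k}(z^i)\le\varepsilon_k\delta_k$, go to step 2.
- **1c.** Set $d^i=y_{\varepsilon_k}(z^i)-z^i$, and let $m$ be the least nonnegative integer with
$$\varphi_{\varepsilon_k}(z^i+\gamma^md^i)-\varphi_{\varepsilon_k}(z^i)\le-\beta_k\gamma^m\|d^i\|^2.$$
- **1d.** Set $z^{i+1}=z^i+\gamma^md^i$, increase $i$ by one, and go to 1b.

**2.** Set $x^k=z^i$, increase $k$ by one, and go to step 1.

**Theorem 3** ([10, Theorem 2]). *Assume (A1)–(A3), $S\neq\emptyset$, and $\beta_k<\tau\varepsilon_k$ for all $k$. Then every line search and every inner loop is finite, and $\{x^k\}$ converges to the unique point $x^*\in S$ such that*

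$$\langle M(x^*),p-x^*\rangle\ge0\qquad\forall p\in S.\tag{7}$$

*Proof.* **The inner loop.** Fix $k$ and omit it from $\varepsilon_k,\delta_k,\beta_k$. By Proposition 2, the level set

$$D=\{z\in X:\varphi_\varepsilon(z)\le\varphi_\varepsilon(z^0)\}$$

is bounded. Since $y_\varepsilon$ is continuous on the closed set $X$, some compact convex set $K\subseteq X$ contains both $D$ and $y_\varepsilon(D)$. Choose $L>0$ to be both a Lipschitz constant and a norm bound for $F_\varepsilon$ on $K$.

For $z\in D$ and $d=y_\varepsilon(z)-z$, the segment $[z,z+d]$ lies in $K$. Thus (4) yields

$$\varphi_\varepsilon(z+td)-\varphi_\varepsilon(z)\le-t\Big(\varepsilon\tau-\frac{L^2t}{2\varepsilon\lambda}\Big)\|d\|^2\le-\beta t\|d\|^2\tag{8}$$

whenever $0<t\le\bar t:=\min\{1,\,2\varepsilon\lambda(\varepsilon\tau-\beta)/L^2\}$. By induction on $i$, each line search therefore ends with $\gamma^m\ge\gamma\bar t$, and each $z^i$ lies in $D$.

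As long as the test 1b fails, (2) gives $\|d^i\|\ge\varepsilon\delta/L$. So every inner iteration lowers $\varphi_\varepsilon$ by at least the fixed positive amount $\beta\gamma\bar t\,(\varepsilon\delta/L)^2$. As $\varphi_\varepsilon\ge0$, the loop is finite.

**The outer sequence.** We have $\varphi_{\varepsilon_k}(x^k)\le\varepsilon_k\delta_k$, so $\{x^k\}$ lies in the bounded set $B_{\delta_1}$. Let $\bar x\in X$ be any cluster point. We put $x=x^k$ and $\varepsilon=\varepsilon_k$ in Proposition 2 and pass to the limit along a subsequence tending to $\bar x$, with $p$ and $s$ fixed.

From (5) we get $\langle F(\bar x),\bar x-p\rangle\le0$ for all $p\in X$. Hence $\bar x\in S$.

From (6) we get $\langle M(\bar x),\bar x-p\rangle\le\frac{s\Lambda}2\|\bar x-p\|^2$ for all $p\in S$ and $s\in(0,1]$. Letting $s\downarrow0$ shows that $\bar x$ satisfies (7).

Finally, if $u,v\in S$ both satisfy (7), adding the two inequalities gives

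$$\tau\|u-v\|^2\le\langle M(u)-M(v),u-v\rangle\le0,$$

so $u=v$. Thus exactly one point $x^*\in S$ satisfies (7), and it is the only cluster point of the bounded sequence $\{x^k\}$. Hence $x^k\to x^*$. ∎

**Remark 4.** The same proof covers an exact line search over $t\in[0,1]$, a variant suggested in [10, Remark 3]. A minimizing step exists because $\varphi_\varepsilon$ is continuous. By (8), it lowers $\varphi_\varepsilon$ by at least $\beta\bar t\|d^i\|^2$, which is all that the inner-loop argument needs.

## 3 Conclusions

The convergence theorem of [10] follows, under its original hypotheses, from two elementary estimates. Inequality (4) makes the inner loop finite, because for a locally Lipschitz operator its error term is quadratic in the step. Inequality (5) bounds both the inner and the outer iterates and identifies the limit. The existence of the selected solution $x^*$ comes out of the same argument. Since the algorithm is unchanged, we refer to [10] for numerical experiments.

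## References

[1] M. Alshahrani, "A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems", arXiv:2606.22869, 2026.

[2] F. E. Browder, "Existence and approximation of solutions of nonlinear variational inequalities", Proceedings of the National Academy of Sciences USA, vol. 56, pp. 1080–1086, 1966.

[3] C. Charitha, J. Dutta, D. R. Luke, "Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities", arXiv:1410.3695, 2014.

[4] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

[5] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", Mathematical Programming, vol. 53, pp. 99–110, 1992.

[6] I. V. Konnov, "Descent method for nonsmooth variational inequalities", Computational Mathematics and Mathematical Physics, vol. 46, pp. 1186–1192, 2006.

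[7] I. V. Konnov, "A simple adaptive step-size choice for iterative optimization methods", arXiv:1802.00339, 2018.

[8] I. V. Konnov, O. V. Pinyagina, "Solution method for monotone mixed variational inequalities", Uchenye Zapiski Kazanskogo Universiteta, Seriya Fiziko-Matematicheskie Nauki, vol. 153, no. 1, pp. 221–230, 2011.

[9] K. F. Ng, L. L. Tan, "Error bounds of regularized gap functions for nonsmooth variational inequality problems", Mathematical Programming, vol. 110, pp. 405–429, 2007.

[10] B. Panicucci, M. Pappalardo, M. Passacantando, "A descent method for nonsmooth variational inequalities via regularization", WSEAS Transactions on Mathematics, vol. 7, no. 1, pp. 56–65, 2008.

[11] O. V. Pinyagina, "A combined method of regularization and descent along a primal gap function for solving nonsmooth monotone equilibrium problems", Numerical Methods and Programming, vol. 13, no. 2, pp. 316–323, 2012.

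[12] A. N. Tikhonov, V. Y. Arsenin, *Solutions of Ill-Posed Problems*, Wiley, New York, 1977.
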